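# EMPIRICAL RISK MINIMISATION DETECTS BOUNDED LABEL NOISE WHENEVER ANY METHOD CAN

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest label noise detector fits a hypothesis to the recorded labels and flags those it fails to fit. How much can any other design gain? We give a minimax answer for every hypothesis class over a countable label space. We assume that the clean labels come from the class, that labels are corrupted independently, and that each is correct with probability at least $(1+\gamma)/2$. Detectors are compared by their worst-case expected number of wrong decisions on datasets of at most $n$ examples.

If the noise model allows any example to be noiseless, as Massart noise does, every empirical risk minimiser is optimal up to a factor and an additive term that depend only on $\gamma$. For every noise model with margin $\gamma$, it is within a further logarithmic factor of a detector that is told the clean labels of all other examples. When all noise with margin $\gamma$ is allowed, $o(n)$ wrong decisions are achievable exactly when the Natarajan dimension is finite, whereas correcting the labels requires finite DS dimension. Hence there is a class whose errors can be located with $O(\gamma^{-2}\log n)$ mistakes but cannot be corrected.

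## 1 Introduction

A dataset can be checked by training a model on it and listing the labels that the model contradicts. This procedure is widely distrusted, because the model has seen the labels it is meant to check and may have memorised the wrong ones. Much of the field therefore looks for other evidence, such as neighbouring labels (Zhu et al., 2022), held-out predictions (Brodley & Friedl, 1999; Northcutt et al., 2021), training trajectories (Pleiss et al., 2020) or a second model (Han et al., 2018).

Anonymous (2027) organises these designs into an algorithm space and shows how to search parts of it economically. That work also gives the condition for perfect detection when the data distribution is known. It does not determine how well the best detector can do from a finite noisy dataset, or whether reaching that limit needs an elaborate design. We study these questions when prior knowledge takes the form of a hypothesis class and a set of possible noise mechanisms.

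Learning theory suggests that design should matter. With many labels, as in caption datasets (Zhang et al., 2025), empirical risk minimisation (ERM) can fail on learnable problems (Daniely et al., 2015). Some learnable classes defeat every rule that returns a member of the class (Daniely & Shalev-Shwartz, 2014).

Detection behaves differently. Suppose that a hypothesis fits many wrong labels while giving up few clean ones. We show that a small subsample of the labels it fits is then a legitimate clean dataset on which every detector struggles. The memorised labels, now correct, cannot be told apart from fresh errors. Memorisation by ERM thus implies a limit on all detectors.

We prove three results, all for independent noise and clean labels in the class.

1. **A universal detector.** If each label is correct with probability at least $(1+\gamma)/2$ and any example may be noiseless, ERM is minimax optimal up to constants depending only on $\gamma$. This holds separately for each class, noise model and bound on the sample size (Theorem 1a).
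2. **The value of trusted evidence.** Under the same margin condition alone, verifying every other label improves on ERM by at most a further logarithmic factor. The logarithm is necessary (Theorem 1b and Proposition 1).
3. **Detection against correction.** When all noise with margin $\gamma$ is allowed, the Natarajan dimension characterises detection and the DS dimension characterises correction (Theorems 3 and 4).

## 2 A Common Benchmark for Detectors

**Classes and noise.** Let $\mathcal X$ be any set, $\mathcal Y$ a countable set of labels, and $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ a nonempty class. A *noise model* assigns to each pair $(x,y)$ a nonempty set $\mathcal N_{x,y}$ of distributions for the recorded label.

The model has *margin* $\gamma\in(0,1)$ if $\pi(y)\ge(1+\gamma)/2$ for every $\pi\in\mathcal N_{x,y}$. Noise is *optional* if each $\mathcal N_{x,y}$ contains the point mass at $y$. Models that only place upper bounds on error rates have optional noise. They include Massart noise and its restrictions to specified confusions between labels. A single noisy transition matrix does not have optional noise.

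An *instance* of size $r$ is a sequence $(x_i,y_i,\pi_i)_{i\le r}$ with $\pi_i\in\mathcal N_{x_i,y_i}$. Features may repeat. The instance is *realisable* if some $h\in\mathcal H$ has $h(x_i)=y_i$ for all $i$. The recorded labels $\widetilde y_i\sim\pi_i$ are independent. A detector makes a *mistake* when it flags a correct label or leaves a wrong one unflagged.

**The fitting detector.** For $h\in\mathcal H$, define

$$B_h=\{i:\widetilde y_i\ne y_i,\ h(x_i)=\widetilde y_i\},\qquad W_h=\{i:\widetilde y_i=y_i,\ h(x_i)\ne\widetilde y_i\}.$$

These are the wrong labels that $h$ memorises and the clean labels that it gives up. The *fitting detector* takes an $h$ that agrees with the most recorded labels and flags its disagreements. It makes $|B_h|+|W_h|$ mistakes and uses no knowledge of the noise model. On a realisable instance, $|W_h|\le|B_h|$.

**Three risks.** The risk of a detector is the supremum of its expected number of mistakes over realisable instances of size at most $n$. We compare three quantities.

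- $R_n^{\rm fit}$ is the risk of the fitting detector with the least favourable tie-breaking.
- $R_n^{\rm opt}$ is the infimum over all randomised detectors that see the features and recorded labels. They may depend on $\mathcal H$ and the noise model and use unlimited computation.
- $R_n^{\rm trust}$ is the same infimum when the decision on example $i$ may also use the clean labels of all examples $j\ne i$.

Clearly $R_n^{\rm trust}\le R_n^{\rm opt}\le R_n^{\rm fit}$. The first quantity describes ideal evidence from other examples: a reference set that is as large as possible and fully verified.

## 3 Optimality of the Fitting Detector

Throughout, logarithms are natural and $C$ denotes a sufficiently large absolute constant.

**Theorem 1** (Universality of fitting)**.** *Fix any class, any noise model with margin $\gamma$, and any $n$.*

*(a) If noise is optional, then*

$$R_n^{\rm fit}\le C\gamma^{-3}\log(2/\gamma)\,(R_n^{\rm opt}+1).\tag{1}$$

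*(b) In all cases,*

$$R_n^{\rm fit}\le C\gamma^{-3}(R_n^{\rm trust}+1)\log\Big(e+\frac{n}{R_n^{\rm trust}+1}\Big).\tag{2}$$

*In particular, if one of the three risks is $o(n)$, all three are.*

Neither bound involves a dimension or the number of labels. The class need not be learnable or satisfy uniform convergence. Both bounds follow from a statement about every hypothesis in the class.

**Theorem 2** (The cost of memorisation)**.** *Let the noise model have margin $\gamma$. Let $k_0$ be the right-hand side of (2), or of (1) if noise is optional. For every instance of size at most $n$, realisable or not, and every integer $k\ge k_0$,*

$$\mathbb P\big(\exists h\in\mathcal H:\ |B_h|=k,\ |W_h|\le(1+\gamma)k\big)\le e^{-\gamma^2k/64}.$$

The proof subsamples the labels fitted by a memorising hypothesis. A good detector turns the subsample into a test that recognises most of the remaining memorised labels. A second use of the detector shows that the subsample can be taken to carry little information about the noise. So little information cannot identify so many random errors, except with exponentially small probability (Section A).

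**Memorisation determines the minimax risk.** Let $\mathrm{Mem}_n$ be the supremum, over realisable instances of size at most $n$, of $\mathbb E\max\{|B_h|:|W_h|\le|B_h|\}$. It counts the wrong labels that the class can fit at no net cost. For optional noise with margin $\gamma$, the proof of Theorem 1 gives

$$\tfrac12R_n^{\rm opt}\le \mathrm{Mem}_n\le C\gamma^{-3}\log(2/\gamma)(R_n^{\rm opt}+1).\tag{3}$$

**Approximate fitting.** Suppose that a hypothesis agrees with at most $\Delta$ fewer recorded labels than the clean labelling does. The gap may come from incomplete optimisation or from a misspecified class. Flagging its disagreements makes $O(k_0+\Delta/\gamma)$ mistakes in expectation (Section A.4).

**Shortlists suffice against diffuse noise.** A model may be unable to choose among several plausible captions for a photograph, yet easily reject a caption drawn at random. Theorem 1 transfers this ability to ERM without constructing the shortlists.

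**Corollary 1** (Detection from lists)**.** *Let the noise model have margin $\gamma$ and give each wrong label probability at most $\beta$. Suppose that a rule maps $x_i$ and the other clean examples to a list of at most $q$ labels. Suppose also that, on every realisable dataset of size at most $n$, the list omits $y_i$ for at most $d$ indices. With $m=d+nq\beta+1$,*

$$R_n^{\rm fit}\le C\gamma^{-3}m\log(e+n/m).$$

Indeed, flagging labels outside their lists shows that $R_n^{\rm trust}\le d+nq\beta$, and $m\log(e+n/m)$ is increasing in $m$.

**The role of each assumption.** Three small examples show what cannot be removed from Theorem 1 (Section C).

**Proposition 1** (Limits of the comparison)**.**

1. *There are a class and a single transition matrix with margin $1/2$ such that $R_n^{\rm opt}\le2$ and $R_n^{\rm fit}=\Omega(\log n)$.*
2. *For each $\gamma$ there are a class and an optional noise model with margin $\gamma$ such that $R_n^{\rm opt}\le1$, while $R_n^{\rm fit}\ge(1-\gamma^2)/(8e\gamma^2)$ for $n\ge\gamma^{-2}$.*
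3. *If the clean label is only required to be the strictly most likely one, then $R_n^{\rm opt}\le1$ and $R_n^{\rm fit}=(1-o(1))n$ can hold together, even with optional noise.*

## 4 From Universality to a Combinatorial Characterisation

We now consider unknown instance-dependent noise. The *full model* with margin $\gamma$ allows every distribution that gives the clean label probability at least $(1+\gamma)/2$. Write $\eta=(1-\gamma)/2$ for its largest error rate.

**Two dimensions.** The *Natarajan dimension* is the supremum of those $d$ for which the restriction of $\mathcal H$ to some $d$ points contains a product of $d$ two-element sets (Natarajan, 1989). The *DS dimension* replaces the product by a *pseudo-cube*. This is a finite nonempty set in which every vector has, for each coordinate, a neighbour differing from it in that coordinate alone (Daniely & Shalev-Shwartz, 2014).

We use two results of Brukhim et al. (2022). A class is PAC learnable, in the realisable or agnostic sense, if and only if its DS dimension is finite. There is a class with Natarajan dimension one and infinite DS dimension.

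**Theorem 3** (Characterisation of detection)**.** *Let $\mathcal H$ have Natarajan dimension $d$. In the full model with margin $\gamma$, we have $R_n^{\rm opt}=o(n)$ if and only if $d<\infty$. If $1\le d\le\gamma^2n$, then*

$$\frac{(1-\gamma^2)\,d}{8e\gamma^2}\le R_n^{\rm opt}\le R_n^{\rm fit}\le\frac{2d}{\gamma^2}\log\frac{en}{d}.\tag{4}$$

The upper bound extends to datasets in which most labels are wrong, provided that no single wrong label rivals the clean one.

**Proposition 2** (Detection under plurality noise)**.** *Let $\mathcal H$ have Natarajan dimension $d<\infty$, and let $p,\theta\in(0,1)$. Consider a realisable instance of size at most $n$ with $\pi_i(y_i)\ge p$ and $\pi_i(c)\le\theta\pi_i(y_i)$ for all $c\ne y_i$. Put*

$$q=\Big\lceil1+\frac{1-p}{\theta p}\Big\rceil,\qquad \Phi=\sum_{j\le d}\binom nj\binom q2^j,\qquad \kappa=\log\frac{(1+\theta)^2}{4\theta}.$$

*Under any tie-breaking, the fitting detector makes at most $2\kappa^{-1}\log\Phi$ mistakes in expectation. With probability at least $1-\delta$, it makes at most $2\kappa^{-1}\log(\Phi/\delta)$.*

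**Locating an error does not repair it.** A *corrector* sees the features and recorded labels and outputs a label for each example. Its risk is the worst-case expected number of outputs that differ from the clean labels, over realisable instances of size at most $n$.

**Theorem 4** (Characterisation of correction)**.** *In the full model with margin $\gamma$, correction with risk $o(n)$ is possible if and only if the DS dimension is finite. There is a class with $R_n^{\rm fit}\le2\gamma^{-2}\log(n+1)$ on which every corrector has risk at least $\eta n/2$, for every $n$.*

Proofs appear in Section B. Table 1 places these results beside the characterisation of prediction.

| Task | Finite dimension needed | Source |
|---|---|---|
| Predict labels of new examples | DS | Brukhim et al. (2022) |
| Correct the recorded labels | DS | Theorem 4 |
| Locate the wrong labels | Natarajan | Theorem 3 |

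Table 1: **Detection needs less than correction.** Each condition is necessary and sufficient. The last two rows concern the full model with a fixed margin.

## 5 Related Work and Scope

**ERM under label noise.** Minimising disagreements with noisy labels goes back to Angluin & Laird (1988). For binary classes, Massart & Nédélec (2006) give rates of the form (4). Zhivotovskiy & Hanneke (2018) give class-specific bounds for ERM through local entropy, with minimax lower bounds under a regularity condition. Theirs is the closest precedent for Theorem 1a. Zhu et al. (2024) show that ERM which ignores the noise is nearly minimax for classification with finitely many labels. These analyses control an empirical process over the class. Theorem 1 also covers classes without uniform convergence, and it compares ERM with detectors tailored to a particular noise model.

**Large label spaces.** Brukhim et al. (2022) show that the Natarajan dimension governs learning once a short menu of labels is supplied. It also appears in the agnostic sample complexity of classes with finite DS dimension (Cohen et al., 2025; Pabbaraju, 2026). In Proposition 2, the menus come from the noise and occur only in the analysis, so the DS dimension may be infinite. The disambiguation theorem of Alon et al. (2021) offers another route to the upper bound in (4), at the cost of a further logarithm. Charikar & Pabbaraju (2023) characterise list learning, the setting behind Corollary 1.

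**Mathematical provenance.** Lemma 1 adapts the planted second-moment proof of the spread lemma by Mossel et al. (2022). That lemma originates in Alweiss et al. (2021) and Frankston et al. (2021). Lemma 2 adapts the suffix averaging of leave-one-out predictors used by Aden-Ali et al. (2023).

**Scope and limitations.** The results are statistical, and ERM can be computationally hard. They compare worst cases over datasets of size at most $n$. Another detector may therefore do much better on a particular dataset, or when no suitable class is known. Optimality concerns the number of wrong decisions and is not claimed for AUROC. The best factor in (1) remains open between the orders $\gamma^{-2}$ and $\gamma^{-3}\log(2/\gamma)$.

## 6 Conclusion

Under independent, optional noise with a margin, the minimax difficulty of detection is determined, up to constants, by how many errors the class can memorise. Fitting attains this limit without knowing the noise mechanism. Against all such noise, the Natarajan dimension decides whether errors can be found, even when the labels cannot be learned. It remains open whether a similar comparison holds among computationally efficient detectors.

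## AI Use Statement

This paper, including its proofs, was produced by an AI system. The proofs have not been independently reviewed.

## A A Good Detector Limits Memorisation

**Setting.** Fix an instance of size $r\le n$ and an integer $k\ge1$, and write $p_i=\pi_i(y_i)$. Let $\mathcal E$ be the event in Theorem 2. We may assume that it has positive probability, so $k\le n$. Put $\Lambda=-\log\mathbb P(\mathcal E)$. We seek a lower bound on $\Lambda$.

Until Theorem 2 is proved, $\widetilde y$ is drawn **conditionally on $\mathcal E$**. For each of its values, fix a witness $h$ and write

$$B=B_h,\qquad W=W_h,\qquad J=\{i:h(x_i)=\widetilde y_i\}.$$

Then $|B|=k$ and $|W|\le(1+\gamma)k$. The set $J$ consists of $B$ and all clean examples outside $W$.

In case (a), noise is optional and $m=R_n^{\rm opt}+1$. In case (b), $m=R_n^{\rm trust}+1$. Fix a detector $\psi$ of the corresponding kind with risk at most $m$.

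**The sample.** A *partial labelling* is a vector $a\in(\mathcal Y\cup\{\bot\})^r$. Write $A=\{i:a_i\ne\bot\}$ for its support and $T(a)=\{i\in A:a_i\ne y_i\}$. Let $a-D$ denote $a$ with the entries in $D$ replaced by $\bot$.

Fix $s\in(0,\gamma/8]$ and put $t=sk$. The *sample* is the random partial labelling that keeps $\widetilde y_i$ with probability $s$, independently for $i\in J$, and is $\bot$ elsewhere. Let $\nu$ be its law. Since $|T(a)|$ is binomial with parameters $k$ and $s$,

$$\mathbb E\,v^{|T(a)|}\le e^{(v-1)t}\qquad(v\ge1).\tag{5}$$

Define the weight of a partial labelling by

$$w(a)=\prod_{i\in A}s\pi_i(a_i)\prod_{i\notin A}(1-sp_i),$$

and extend it additively to sets.

**The auxiliary instance.** Each partial labelling $a$ defines an instance on the examples in $A$, taken in index order, with clean labels $a_i$. If $a_i=y_i$, its noise is $\pi_i$. Otherwise its noise is a member of $\mathcal N_{x_i,a_i}$ fixed in advance; in case (a) we take the point mass. The auxiliary instance of the sample, or of any restriction of it, is realised by $h$. Hence $\psi$ makes at most $m$ expected mistakes on it.

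### A.1 A family of samples with small weight

**Lemma 1** (Small weight and non-negligible probability)**.** *In case (a), there is a set $\mathcal G$ of partial labellings such that, for every $\epsilon\in(0,1]$,*

$$w(\mathcal G)\le64e^{5t},\qquad \nu(\mathcal G)\ge\tfrac12\epsilon^{4m}e^{-2\epsilon t}.$$

*Proof.* Let $\bar\nu(b)$ be the probability that the sample has the same support as $b$ and agrees with $b$ on $T(b)$. A given sample $a$ is counted for exactly $2^{|T(a)|}$ choices of $b$. Thus $\sum_b\bar\nu(b)\le e^t$ by (5). The set

$$\mathcal G=\{b:\bar\nu(b)\ge e^{-4t}w(b)/64\}$$

therefore has the claimed weight. We show that the sample usually enters $\mathcal G$ after a few deletions.

Draw $a\sim\nu$ and let $o$ be the recorded labels of its auxiliary instance, padded with $\bot$. Write $Q(o\mid a)$ for their conditional law and $P_1$ for their marginal law. Given $o$, draw $a'$ independently from the posterior law of $a$. Put

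$$D=T(a)\setminus T(a'),\qquad G=T(a)\cap T(a').$$

Run $\psi$ on $o$, and let $\widehat T$ be the set of unflagged indices with $o_i\notin\{y_i,\bot\}$. The labels in $T(a)$ are noiseless, so every index in $T(a)\triangle\widehat T$ is a mistake. Hence $\mathbb E|T(a)\triangle\widehat T|\le m$. The same holds for $a'$, because $(a',o)$ has the law of $(a,o)$. The triangle inequality and symmetry give

$$\mathbb E|D|\le m.\tag{6}$$

Let $P_0$ be the product probability law whose $i$th marginal gives mass $1-sp_i$ to $\bot$ and $sp_i\pi_i(c)$ to each label $c$. The event $P_1(o)<P_0(o)/8$ has probability at most $1/8$. Outside it, the probability of $(a,a',o)$ is at most

$$8\,\nu(a)\nu(a')\,\frac{Q(o\mid a)Q(o\mid a')}{P_0(o)}.$$

This vanishes unless $a$ and $a'$ have the same support $A$ and agree on $G$. In that case, summing coordinate by coordinate gives

$$\sum_o\frac{Q(o\mid a)Q(o\mid a')}{P_0(o)}
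=\prod_{i\notin A}\frac1{1-sp_i}\prod_{i\in A}\frac1{sp_i}\prod_{i\in G}\frac1{\pi_i(a_i)}
=\frac1{w(a-D)}\prod_{i\in G}\frac1{p_i}\prod_{i\in D}\frac{1-sp_i}{sp_i}.\tag{7}$$

Fix $a$ and $D\subseteq T(a)$, so that $G=T(a-D)$. Given $\widetilde y$, removing $|D|$ indices from a possible sample multiplies its probability by $((1-s)/s)^{|D|}$. The total $\nu$-mass of those $a'$ that have support $A$ and agree with $a$ on $G$ is therefore at most

$$\Big(\frac{s}{1-s}\Big)^{|D|}\bar\nu(a-D).$$

Since $p_i\ge1/2$ and $s\le1/8$, the product of this mass with (7) is at most

$$2^{|G|}3^{|D|}\,\frac{\bar\nu(a-D)}{w(a-D)}.$$

Sum over $a$ and over $D\subseteq T(a)$ with $a-D\notin\mathcal G$. Using (5),

$$\mathbb P(a-D\notin\mathcal G)\le\frac18+8\cdot\frac{e^{-4t}}{64}\,\mathbb E\,5^{|T(a)|}\le\frac14.$$

By (6), $\mathbb P(|D|>4m)\le1/4$. So with probability at least $1/2$, deleting at most $4m$ indices of $A\cap B$ puts the sample in $\mathcal G$.

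Given $\widetilde y$ and a fixed set $D\subseteq B$,

$$\mathbb P(D\subseteq A,\ a-D\in\mathcal G\mid\widetilde y)\le\Big(\frac s{1-s}\Big)^{|D|}\mathbb P(a\in\mathcal G\mid\widetilde y).$$

A union bound over $D$ now yields

$$\frac12\le\nu(\mathcal G)\sum_{j\le4m}\binom kj(2s)^j\le\nu(\mathcal G)\,\epsilon^{-4m}(1+2\epsilon s)^k\le\nu(\mathcal G)\,\epsilon^{-4m}e^{2\epsilon t}.\qquad\square$$

### A.2 From the sample to a test for the remaining labels

A *test* is a table $f(i,c)\in[0,1]$, read as the probability of accepting label $c$ at example $i$. Define its loss by

$$\ell_f(i,c)=1-f(i,c)\quad(c\ne y_i),\qquad \ell_f(i,y_i)=\sum_{c\ne y_i}\pi_i(c)f(i,c).$$

The loss lies in $[0,1]$ and is affine in $f$. It is small on $J$ when the test accepts the memorised labels and rejects fresh errors at the clean examples.

**Lemma 2** (Generalisation under conditioning)**.** *In both cases there are tests $g_a$, defined for $i\notin A$ and depending only on $a$, with the following property. Put*

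$$\mathcal L=\sum_{i\in J\setminus A}\ell_{g_a}(i,\widetilde y_i).$$

*For every set $\mathcal G$ with $\nu(\mathcal G)=e^{-\lambda}>0$,*

$$\mathbb E[\mathcal L\mid a\in\mathcal G]\le\frac{4(2m+\lambda)}s.$$

*Proof.* For $i$ outside the support of $b$, let $f_b(i,c)$ be the probability that $\psi$ leaves $i$ unflagged when $(x_i,c)$ is inserted, in index order, into the recorded data of the auxiliary instance of $b$. In case (b), supply $b$ as the clean labels of the other examples.

On the auxiliary instance of $b$, the probability of a mistake at $i$ is at least $\frac12\ell_{f_{b-i}}(i,b_i)$. If $b_i=y_i$, the loss is exactly the probability of a missed error. Otherwise the recorded label equals $b_i$ with probability at least $1/2$, and the loss is the probability of then flagging it. Every restriction $b$ of a possible sample therefore satisfies

$$\sum_{i:\,b_i\ne\bot}\ell_{f_{b-i}}(i,b_i)\le2m.\tag{8}$$

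Give the examples independent rate-one exponential clocks $\tau_i$. Let $a(u)$ be the restriction of $\widetilde y$ to $\{i\in J:\tau_i\le u\}$. With $\sigma=-\log(1-s)\ge s$, we can take $a=a(\sigma)$. Define

$$F=\int_{\sigma/2}^{\sigma}\ \sum_{i\in J:\,\tau_i>u}\ell_{f_{a(u)}}(i,\widetilde y_i)\,du,\qquad
X=\sum_{i\in J:\,\sigma/2<\tau_i\le\sigma}\ell_{f_{a(\tau_i)-i}}(i,\widetilde y_i).$$

Given $\widetilde y$, each unsampled example in $J$ arrives at rate one and adds its current loss to $X$. The exponential martingale of this finite jump process, together with $1-e^{-x}\ge x/2$ on $[0,1]$, gives $\mathbb E\,e^{F/2-X}\le1$. Conditioning and Jensen's inequality imply

$$\mathbb E[F/2-X\mid a\in\mathcal G]\le\lambda.\tag{9}$$

Now condition on $(\widetilde y,a)$. The clocks in $A$ are independent with distribution function $\chi(u)=(1-e^{-u})/s$ on $[0,\sigma]$, and $a(u)-i$ is independent of $\tau_i$. Put

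$$S(u)=\sum_{i\in A}\mathbb E\big[\ell_{f_{a(u)-i}}(i,a_i)\mid\widetilde y,a\big].$$

Taking the expectation of (8) at $b=a(u)$ gives $\chi(u)S(u)\le2m$. Hence

$$\mathbb E[X\mid\widetilde y,a]=\int_{\sigma/2}^\sigma\chi'(u)S(u)\,du\le2m\log\frac{\chi(\sigma)}{\chi(\sigma/2)}\le2m.\tag{10}$$

The conditional law of $(a(u))_{u\le\sigma}$ given $(\widetilde y,a)$ depends only on $a$. Define

$$g_a(i,c)=\frac2\sigma\int_{\sigma/2}^\sigma\mathbb E[f_{a(u)}(i,c)\mid a]\,du\qquad(i\notin A).$$

The loss is affine and nonnegative, so $\mathcal L\le(2/\sigma)\mathbb E[F\mid\widetilde y,a]$. Equations (9) and (10) complete the proof. $\square$

### A.3 The test cannot anticipate independent noise

**Lemma 3** (Change of measure)**.** *In both cases, every set $\mathcal G$ with $\nu(\mathcal G)=e^{-\lambda}>0$ satisfies*

$$\Lambda\ge\frac{\gamma^2k}{16}-4t-\log w(\mathcal G)-\frac{3\gamma(m+\lambda)}s.\tag{11}$$

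*Proof.* Define probability distributions

$$\pi_i'(y_i)=\frac{(1-s)p_i}{1-sp_i},\qquad \pi_i'(c)=\frac{\pi_i(c)}{1-sp_i}\quad(c\ne y_i).$$

A possible value $(z,a)$ of the recorded labels and the sample has probability

$$e^\Lambda s^{|A|}(1-s)^{|J\setminus A|}\prod_i\pi_i(z_i).$$

The set $J\setminus A$ contains all but $|W|\le2k$ of the clean examples outside $A$. Also $(1-s)^{-2k}\le e^{3t}$. This probability is therefore at most

$$e^{\Lambda+3t}\,w(a)\prod_{i\notin A}\pi_i'(z_i).\tag{12}$$

Put $\alpha=\gamma/8$. For $i\notin A$, write $e_i=\ell_{g_a}(i,y_i)\le1-p_i$ and define

$$\phi_i(y_i)=1-\frac{\alpha e_i}{(1-s)p_i},\qquad \phi_i(c)=1+\alpha g_a(i,c)\quad(c\ne y_i).$$

For fixed $a$, each $\phi_i$ is positive and has mean one under $\pi_i'$. Let $\Pi=\prod_{i\notin A}\phi_i(\widetilde y_i)$. Summing against (12) gives $\mathbb E[\Pi\,\mathbf 1\{a\in\mathcal G\}]\le e^{\Lambda+3t}w(\mathcal G)$. By Jensen's inequality,

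$$\mathbb E[\log\Pi\mid a\in\mathcal G]\le\lambda+\Lambda+3t+\log w(\mathcal G).\tag{13}$$

We next bound $\log\Pi$ from below. The inequalities $\log(1+x)\ge x-x^2/2$ and $\log(1-x)\ge-x/(1-x)$ give

$$\log\phi_i(c)\ge\alpha g_a(i,c)-\frac{\alpha^2}2\quad(c\ne y_i),\qquad
\log\phi_i(y_i)\ge-\frac{\alpha e_i/p_i}{1-\gamma/4}.$$

The second uses $e_i\le p_i$ and $s+\alpha\le\gamma/4$. The indices outside $A$ fall into four groups.

- Those in $B$ contribute at least $\alpha\big[(1-\gamma/16)k-|T(a)|-\sum_{i\in B\setminus A}\ell_{g_a}(i,\widetilde y_i)\big]$.
- Those in $W$ contribute at least $-\alpha(1-\gamma)k/(1-\gamma/4)\ge-\alpha(1-3\gamma/4)k$. Here we use $e_i/p_i\le(1-\gamma)/(1+\gamma)$ and $|W|\le(1+\gamma)k$.
- Each remaining clean index lies in $J$ and contributes at least $-3\alpha e_i$.
- Each remaining corrupted index contributes at least zero.

Consequently,

$$\log\Pi\ge\alpha\big(\gamma k/2-|T(a)|-3\mathcal L\big).$$

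Equation (5) with $v=2$ and Jensen's inequality give $\mathbb E[|T(a)|\mid a\in\mathcal G]\le2(t+\lambda)$. Together with Lemma 2, this yields

$$\mathbb E[\log\Pi\mid a\in\mathcal G]\ge\frac{\gamma^2k}{16}-(t+\lambda)-\frac{\gamma(3m+3\lambda/2)}s.$$

Compare with (13), and use $2\lambda\le\gamma\lambda/(4s)$, to obtain (11). $\square$

### A.4 Choice of the sampling rate

**Proof of Theorem 2.** In case (a), take $s=\gamma^2/576$ and the set $\mathcal G$ from Lemma 1, with $\epsilon=\gamma/384$. Then

$$4t+\log w(\mathcal G)\le9t+5=\frac{\gamma^2k}{64}+5,\qquad \lambda\le1+4m\log\frac{384}\gamma+2\epsilon t.$$

The term $2\epsilon t$ costs $6\gamma\epsilon k=\gamma^2k/64$ in (11). Thus

$$\Lambda\ge\frac{\gamma^2k}{32}-5-\frac{1728}\gamma\Big(m+1+4m\log\frac{384}\gamma\Big).$$

Since $m\ge1$, this is at least $\gamma^2k/64$ whenever $k\ge C\gamma^{-3}\log(2/\gamma)\,m$.

In case (b), put $u=\log(en/k)\ge1$, and take

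$$s=\frac{\gamma^2}{320u},\qquad \mathcal G=\{a:|T(a)|\le2t\}.$$

Markov's inequality gives $\lambda\le\log2\le m$. With $\epsilon=k/n\le1$,

$$w(\mathcal G)\le\sum_aw(a)\epsilon^{|T(a)|-2t}=\epsilon^{-2t}\prod_i\big(1+\epsilon s(1-p_i)\big)\le(n/k)^{2t}e^t.$$

Hence $4t+\log w(\mathcal G)\le5tu=\gamma^2k/64$, and (11) gives

$$\Lambda\ge\frac{3\gamma^2k}{64}-\frac{1920\,mu}\gamma.$$

If $k\ge C\gamma^{-3}m\log(e+n/m)$, then $k\ge m$ and $u\le2\log(e+n/m)$. Again $\Lambda\ge\gamma^2k/64$. $\square$

**Proof of Theorem 1.** Return to the unconditioned labels. Let $B^\star$ be the largest $|B_h|$ among hypotheses with $|W_h|\le(1+\gamma)|B_h|$, or zero if there are none. Using Theorem 2, the inequality $e^{-x}\le6/x^3$ and $k_0\ge\gamma^{-3}$,

$$\mathbb EB^\star\le k_0+\sum_{k\ge k_0}ke^{-\gamma^2k/64}\le k_0+O(\gamma^{-6}/k_0)=O(k_0).$$

On a realisable instance, every empirical risk minimiser has $|W_h|\le|B_h|$ and makes at most $2B^\star$ mistakes. Enlarging $C$ proves (1) and (2). The same bound proves (3), since $R_n^{\rm fit}\le2\,\mathrm{Mem}_n$ and the maximum defining $\mathrm{Mem}_n$ is at most $B^\star$. The last assertion follows from (2), because $x\log(e+1/x)\to0$ as $x\to0$. $\square$

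For approximate fitting, suppose that $|W_h|\le|B_h|+\Delta$. Then either $|B_h|\le B^\star$ or $\gamma|B_h|<\Delta$. The number of mistakes is therefore at most $2B^\star+3\Delta/\gamma$.

## B Dimensions for Detection and Correction

We use the generalised Sauer lemma (Natarajan, 1989; Haussler & Long, 1995). A subset of a product of at most $n$ sets, each of size at most $q$, with Natarajan dimension at most $d$, has at most $\sum_{j\le d}\binom nj\binom q2^j$ elements.

**Proof of Proposition 2.** Put $\mu=(1+\theta)/2$ and

$$V=\max_{h\in\mathcal H}\ (\mu/\theta)^{|B_h|}\mu^{|W_h|}.$$

We show that $\mathbb EV\le\Phi$. Define

$$u_i(y_i)=\mu,\quad v_i(y_i)=1-\mu,\qquad u_i(c)=1,\quad v_i(c)=\frac{1-\mu}\theta\quad(c\ne y_i).$$

The quantity maximised in $V$ equals $\prod_i\big[u_i(\widetilde y_i)+v_i(\widetilde y_i)\mathbf 1\{h(x_i)=\widetilde y_i\}\big]$. Write $\mathcal H|_S$ for the set of label vectors realised on the index set $S$. Expanding the product gives

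$$V\le\sum_S\mathbf 1\{\widetilde y_S\in\mathcal H|_S\}\prod_{i\in S}v_i(\widetilde y_i)\prod_{i\notin S}u_i(\widetilde y_i).$$

Let $\rho_i=(1-\mu)\pi_i(y_i)$ and $\omega_i(c)=\pi_i(c)v_i(c)/\rho_i$. Since $\mathbb Eu_i(\widetilde y_i)=1-\rho_i$,

$$\mathbb EV\le\sum_S\ \prod_{i\in S}\rho_i\prod_{i\notin S}(1-\rho_i)\sum_{c\in\mathcal H|_S}\ \prod_{i\in S}\omega_i(c_i).\tag{14}$$

The assumptions give $0\le\omega_i(c)\le1$ and $\sum_c\omega_i(c)\le q$. Hence there is a random set $M_i$ of at most $q$ labels with $\mathbb P(c\in M_i)=\omega_i(c)$. To construct it, place half-open intervals of lengths $\omega_i(c)$ end to end, and select those that meet a uniformly shifted copy of $\mathbb Z$.

Take these sets independently. The inner sum in (14) equals $\mathbb E\big|\mathcal H|_S\cap\prod_{i\in S}M_i\big|$, which is at most $\Phi$ by the Sauer lemma. The outer weights sum to one, so $\mathbb EV\le\Phi$.

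An empirical risk minimiser has $|W_h|\le|B_h|$, and thus $V\ge(\mu^2/\theta)^{|B_h|}=e^{\kappa|B_h|}$. It makes at most $2\kappa^{-1}\log V$ mistakes. Jensen's and Markov's inequalities give the two claims. $\square$

**Proof of Theorem 3.** Apply Proposition 2 with $p=1-\eta$ and $\theta=\eta/(1-\eta)$. Then $q=2$ and $\kappa=-\log(1-\gamma^2)\ge\gamma^2$. Hence

$$R_n^{\rm fit}\le2\gamma^{-2}\log\sum_{j\le d}\binom nj.\tag{15}$$

This is $o(n)$ for finite $d$, and it implies the upper bound in (4).

For the lower bounds, take points on which the class contains a product of label pairs, and choose the clean vector uniformly from that product. Replace each label by the other member of its pair with probability $\eta$. Deciding whether to flag an example is then equivalent to guessing its clean label. If $d=\infty$, use $n$ such points. Each guess fails with probability at least $\eta$, so $R_n^{\rm opt}\ge\eta n$.

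If $1\le d\le\gamma^2n$, use $d$ points, each repeated $b=\lfloor\gamma^{-2}\rfloor$ times. Different blocks are independent. Let $P$ and $Q$ be the two possible laws of the recorded labels in one block. The Bayes error for its clean label is

$$\frac12\sum\min(P,Q)\ge\frac14\Big(\sum\sqrt{PQ}\Big)^2=\frac{(1-\gamma^2)^b}4\ge\frac{1-\gamma^2}{4e}.\tag{16}$$

The last step uses $(1-x)^{1/x-1}\ge1/e$. There are $db\ge d/(2\gamma^2)$ decisions, which proves the lower bound in (4). $\square$

**Proof of Theorem 4.** Suppose that the DS dimension is infinite. Projections of pseudo-cubes are pseudo-cubes, so the class contains one on $n$ points for every $n$. Choose the clean vector uniformly from it. Independently with probability $\eta$, redraw each label uniformly from the finite set of labels used in the pseudo-cube.

Condition on label $i$ being redrawn and on all other clean labels. Then $y_i$ is uniform on at least two values and independent of the recorded data. Every corrector therefore errs at $i$ with probability at least $\eta/2$, and has risk at least $\eta n/2$.

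Suppose that the DS dimension is finite. For $\epsilon>0$, agnostic learnability supplies a learner with expected excess error at most $\epsilon$ from some number $N$ of independent examples. Given an instance of size $r$, let $P$ be the law of $(x_i,\widetilde y_i)$ for a uniform index $i$.

Run the learner on $N$ examples drawn from the dataset with replacement, and output its predictions. The indices are distinct except with probability at most $N^2/r$. The input can thus be coupled to an independent sample from $P$, with that failure probability.

Since $\pi_i(y_i)-\pi_i(c)\ge\gamma$ for $c\ne y_i$, the excess error of a predictor under $P$ is at least $\gamma$ times its fraction of wrong outputs. The expected number of wrong outputs is therefore at most $n\epsilon/\gamma+N^2$. As $\epsilon$ is arbitrary, risk $o(n)$ is achievable.

Finally, take the class of Brukhim et al. (2022) with Natarajan dimension one and infinite DS dimension. Keeping only the points and hypotheses of one finite pseudo-cube in each dimension makes its label set countable. Equation (15) and the first part of this proof give the separation. $\square$

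## C Limits of the Comparison

**Proof of Proposition 1.** Take $\mathcal X=\mathbb N$ and $\mathcal Y=\{0,1,2\}$. Labels for which no noise is specified are noiseless.

*Part 1.* Let $\mathcal H$ contain the zero function and the indicators of single points. Change $0$ to $1$, and $1$ to $2$, each with probability exactly $1/4$.

A recorded $2$ identifies the target. If none appears, assume that the target is zero. When the target's point occurs $b$ times, this detector makes $b(3/4)^b\le2$ expected mistakes.

Now let the target be zero, and use $\lfloor n/b\rfloor$ points, each repeated $b=\lfloor\frac14\log_2n\rfloor$ times. Each block is entirely corrupted with probability $4^{-b}\ge n^{-1/2}$, so with probability tending to one some block is. Every empirical risk minimiser then selects such a block and makes $b$ mistakes.

*Part 2.* Let $\mathcal H$ contain the constants $0$ and $1$. Allow $0$ to change to $1$ with probability either zero or $\eta$.

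Flag all ones if a zero appears, and otherwise flag nothing. On $r$ examples this makes at most $r2^{-r}\le1$ expected mistakes.

Now take $b=\lfloor\gamma^{-2}\rfloor$ noisy examples with target zero. The fitting detector is a majority vote. With unfavourable ties, its error probability is at least the Bayes error in (16), and it then makes $b\ge1/(2\gamma^2)$ mistakes.

*Part 3.* Let $\mathcal H$ contain the zero function and all functions into $\{1,2\}$. Allow a clean $0$ either to be noiseless or to be recorded as $0,1,2$ with probabilities $0.4,0.3,0.3$.

Flag all nonzero labels if a zero appears, and otherwise flag nothing. On $r$ examples this makes at most $r(0.6)^r\le1$ expected mistakes.

Now take $n$ distinct noisy examples with target zero. With probability tending to one, most recorded labels are nonzero. Every empirical risk minimiser then fits exactly those labels, and all $n$ of its decisions are wrong. $\square$
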